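\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Invariant varieties and transcendence of trajectories of the Cournot
oligopoly with a common speed of adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the continuous-time Cournot oligopoly of $n\ge2$ firms with linear
demand and strictly convex quadratic costs. We assume that the firms share one
speed of adjustment, that their linear cost terms are distinct and below the
highest price, and that their quadratic terms avoid finitely many explicit
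hypersurfaces. We prove that a non-stationary trajectory with non-zero outputs
either lies on one of at most countably many algebraic curves, or has $n$
algebraically independent outputs. In the second case it cannot be obtained by
quadratures, linear differential equations and equations of order less than
$n$. Distinct trajectories of this kind, from one market or from several, are
algebraically independent of each other. The exceptional curves are absent for
two firms, under an explicit irrationality condition, and for a set of rational
parameters dense among those with a positive equilibrium. Away from the
coordinate hyperplanes and the equilibrium the system is then strongly minimal.
\end{abstract}

\maketitle

\section{Introduction}

Since Cournot \cite{Cournot}, a market shared by a few producers has been
described by an equilibrium together with a process which adjusts the outputs
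towards it. Most of the literature on such processes concerns their stability
\cite{Okuguchi,Bischi}. If demand is linear, costs are quadratic and the growth
rate of each firm is proportional to its marginal profit, the process is a
Lotka--Volterra system. A positive equilibrium then attracts all positive
trajectories \cite{Goh}.

Krawiec, Stachowiak and Szyd{\l}owski \cite{KSS} asked what exact relations
hold between the outputs on the way to equilibrium, and whether they lower the
dimension of the model. They found first integrals for firms which differ only
in the quadratic term of the cost. They conjectured that for general parameters
all Darboux polynomials come from linear ones. A Darboux polynomial, however,
detects only an invariant hypersurface. Its absence does not exclude smaller
invariant varieties, relations with time-dependent coefficients, or a solution
in special functions.

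We consider two problems, both for the model of different firms with a common
speed of adjustment \cite[Section 2.4]{KSS}, with any number $n\ge2$ of firms.
We assume distinct linear cost terms, and we exclude finitely many
hypersurfaces of quadratic terms; see (\ref{adm}). The first problem is to find
the algebraic relations along one trajectory with non-zero outputs.
Theorem~\ref{main} says that, apart from the equilibrium and at most countably
many algebraic curves, there are none. Moreover, over any differential field
the outputs are either all algebraic or algebraically independent. So there is
no partial reduction of dimension and no solution in closed form. The second
problem is to find the relations between several of these non-exceptional
trajectories. By Theorem~\ref{indep} there are none unless two of them
coincide. Theorem~\ref{curves} gives conditions under which the exceptional
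curves are absent. For such costs, and a positive equilibrium,
Theorem~\ref{speeds} extends the first result to the positive trajectories for
almost all unequal speeds.

The alternative in Theorem~\ref{main} is known as minimality, or as strong
minimality when it holds for all solutions. Nishioka \cite{Nishioka} proved it
for the first Painlev\'e equation. Invariant curves of planar Lotka--Volterra
systems were studied by Moulin Ollagnier \cite{MO}, and strong minimality of the
classical planar system by Duan and Nagloo \cite{DN}. In arbitrary dimension,
DeVilbiss and Freitag \cite{DF} and Jaoui \cite{Jaoui} proved strong minimality
for equations with generic coefficients. Their theorems do not identify the
exceptional parameters and do not cover the oligopoly, whose coefficients are
very special. Here the conditions are explicit, and we also obtain examples with
rational coefficients in every dimension. Theorem~\ref{indep} gives, for our
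family, the properties asked about for generic fields in
\cite[Question 1.5.2]{Jaoui}.

Our method starts from the almost identical firms of \cite{KSS}. We observe that
their system is solved by a Schwarz--Christoffel integral, and that every market
with a common speed is close to it when the outputs are large. We then let
complex time encircle two nearby poles of a solution. The resulting displacement
is a hypergeometric period, as in the classical Poincar\'e--Pontryagin method
\cite{IY}. Any invariant variety must be tangent to these displacements, and
their Lie brackets span almost all directions. The idea of extracting vector
fields from holonomy is also classical; see \cite{LR}.

\section{The oligopoly model}

\subsection{General model}

The price is $a-b\sum_jq_j$ with $b>0$. Up to a fixed cost, firm $i$ pays
$d_iq_i+e_iq_i^2$ for the output $q_i$, where $d_i<a$ and $e_i>0$. The
adjustment process is
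\[
\dot q_i=\alpha_iq_i\Big[a-d_i-b\sum_jq_j-(b+2e_i)q_i\Big],\qquad i=1,\dots,n.
\]
Put $x_i=(b+2e_i)q_i$, $a_i=a-d_i$ and $c_i=b/(b+2e_i)$. Then
\begin{equation}\label{gen}
\dot x_i=\alpha_ix_i(a_i-x_i-Q),\qquad Q=\sum_jc_jx_j,
\end{equation}
and the price is $a-Q$. For a set $S$ of firms write
\[
c_S=\sum_{i\in S}c_i,\qquad Q_S=\frac{\sum_{i\in S}c_ia_i}{1+c_S}.
\]
The critical point $E_S$ has $x_i=a_i-Q_S$ for $i\in S$ and $x_i=0$ otherwise.
The full set of firms gives the equilibrium $E$. We call the set
$x_1\cdots x_n\neq0$ the \emph{torus}, and write $\one=(1,\dots,1)^T$.

Until Section~7 the speeds are equal, and we normalize them to one:
\begin{equation}\label{sys}
\dot x_i=x_i(a_i-x_i-Q).
\end{equation}

\subsection{Almost identical firms}

If $a_i=a_j$, then $x_i-x_j$ is a Darboux polynomial \cite{KSS}. If all $a_i$
are equal, differentiation shows that the solution is
\[
x_i=\frac{x_i(0)\,e^{a_1t}}{(1+x_i(0)z)\prod_j(1+x_j(0)z)^{c_j}},\qquad
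\int_0^z\prod_j(1+x_j(0)v)^{c_j}\,dv=\frac{e^{a_1t}-1}{a_1}.
\]
So our results require the firms to differ in their linear cost terms.

\subsection{Different firms with quadratic cost function}

We call the market (\ref{sys}) \emph{admissible} if $n\ge2$ and
\begin{equation}\label{adm}
\begin{gathered}
a_1,\dots,a_n\ \text{are positive and distinct},\qquad 0<c_i<1,\\
2c_S\notin\mathbb Z\quad\text{for every non-empty }S.
\end{gathered}
\end{equation}
The last condition removes finitely many hypersurfaces. It always holds when all
$e_i\ge nb$. Any two or more firms of an admissible market form an admissible
market.

\subsection{Solutions and invariant varieties}

Our differential fields contain $\C$ and may have further constants. A
\emph{solution} is a tuple $x$ of non-zero elements of such a field which
satisfies the system. For instance, any trajectory with non-zero initial outputs
is a solution in the field of meromorphic germs. We write $\td(x/k)$ for the
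transcendence degree of $k(x)$ over $k$. A solution is \emph{generic} if
$\td(x/\C)=n$.

Let $D$ be the vector field of the system, and let $k$ be an algebraically
closed differential field. A variety over $k$ is \emph{invariant} if its ideal
is stable under $\partial+D$, where $\partial$ differentiates the coefficients.
The irreducible invariant varieties which meet the torus are exactly the Zariski
closures over $k$ of solutions $x$. Their dimension is $\td(x/k)$.

Such a variety $V$ can be treated analytically. Seidenberg's theorem
\cite{Seidenberg} says that a finitely generated differential field over
$\Q(a_i,c_i)$ embeds, fixing these numbers, in the meromorphic functions on a
disc. Apply it to the coefficients of $V$, shrink the disc and shift its centre
to $t=0$. We obtain a holomorphic family of irreducible complex varieties $V_t$
of dimension $\dim V$ which meet the torus. Along any trajectory the equations
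of $V_t$ satisfy a homogeneous linear differential system. Hence a trajectory
which starts on the family stays on it under continuation inside the disc. In
particular $\{(x,t):x\in V_t\}$ has pure dimension $\dim V+1$. We call this the
\emph{analytic realization} of $V$.

\section{Analysis of the model's dynamics at infinity}

Throughout Sections 3--6 the markets are admissible.

\subsection{Poles of the solutions}

\begin{lem}\label{pole}
Let $x\in k((\sigma))^n$ be a solution, where $\dot\sigma\in k((\sigma))$.
Suppose that the highest order of a pole of the $x_i$ is $r>0$, attained exactly
for $i\in S$. Then $\dot\sigma/\sigma$ has a pole of order $r$. For $i,j\in S$
the difference $x_i-x_j$ has no pole. For $l\notin S$ the function $x_l$ has a
pole of order $rc_S/(1+c_S)$.
\end{lem}

We call $S$ the \emph{type} of the pole.

\begin{proof}
For $f\ne0$ we have $\dot f/f=(\ord f)\,\dot\sigma/\sigma+O(1)+O(\dot\sigma)$.
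The matrix $I+\one c^T$ is invertible, so by (\ref{sys}) the highest pole order
of the $\dot x_i/x_i$ is $r$. Hence
$\dot\sigma/\sigma=\rho\sigma^{-r}+\cdots$ with $\rho\neq0$. If $\xi_i$ is the
coefficient of $\sigma^{-r}$ in $x_i$, then
\[
\rho\,\ord x_i=-\xi_i-\sum_jc_j\xi_j .
\]
So the $\xi_i$, $i\in S$, have a common value $\xi$, with $r\rho=(1+c_S)\xi$,
and the formula for $l\notin S$ follows. The difference $u=x_i-x_j$ satisfies
\begin{equation}\label{diff}
\dot u=a_ix_i-a_jx_j-u(x_i+x_j+Q).
\end{equation}
For $i,j\in S$, a pole of $u$ would have an order $r'<r$. But (\ref{diff}) would
give $r'\rho=(2+c_S)\xi$, that is $r'>r$.
\end{proof}

\subsection{Loops around the poles}

Let $\epsilon$ and $\theta=(\theta_1,\dots,\theta_n)$ be parameters, and put
\begin{equation}\label{chart}
w_i=1+\theta_iz_i,\qquad \Pi=\prod_jw_j^{c_j},\qquad
x_i=\frac{\theta_ie^{a_it}}{\epsilon\,\Pi\,w_i},
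\end{equation}
with principal branches near $z=0$. For non-zero parameters, $\log x$ is an
invertible affine function of $\log w$ at fixed $t$. So $(z,t)$ are local
coordinates centred at $(x,t)=(\theta/\epsilon,0)$. The system becomes
$\dot w_i=x_iw_i$. In a new time $s$ it reads $dz_i/ds=e^{a_it}$,
$dt/ds=\epsilon\Pi$, which is the vector field
\[
X=T_0+\epsilon\Pi\,\partial_t,\qquad\text{where}\quad
T_j=\sum_ia_i^{\,j}e^{a_it}\,\partial_{z_i}.
\]
This field is holomorphic also when $\epsilon$ or some $\theta_i$ vanish. The
$T_j$ commute, and $[\partial_t,T_j]=T_{j+1}$. Since the $a_i$ are distinct,
$T_0,\dots,T_{n-1}$ are linearly independent at every point.

Now let $\epsilon(\sigma)$ and $\theta_i(\sigma)$ be holomorphic germs, none
identically zero, with $\epsilon(0)=0$. Let $\vartheta_1,\dots,\vartheta_m$ be
the distinct non-zero numbers among the $\theta_i(0)$. Let $C_l$ be the sum of
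the $c_i$ with $\theta_i(0)=\vartheta_l$. For $\sigma=0$ the orbit of $X$
through the origin is $z=s\one$, $t=0$, and on it $\Pi$ equals
\[
\Pi_0(s)=\prod_{l=1}^m(1+\vartheta_ls)^{C_l}.
\]

By a \emph{cycle} we mean a loop $\Gamma$ in the $s$-plane, based at $0$, which
avoids the points $-1/\vartheta_l$ and has winding number zero about each of
them. Following $X$ along $\Gamma$ defines a holomorphic germ $h_\Gamma$ at the
origin of the $(z,t,\sigma)$-space. It preserves $\sigma$ and is the identity
for $\sigma=0$. Every $\log w_i$ returns along $\Gamma$ to its principal branch.

\begin{lem}\label{period}
Let $\phi=\prod_{l=1}^m(1+\vartheta_ls)^{\gamma_l}$ with positive non-integer
$\gamma_l$, and let $p\neq0$ be a polynomial of degree at most $m-2$. Then
$\oint_\Gamma p\phi\,ds\ne0$ for some cycle $\Gamma$.
\end{lem}

\begin{proof}
The monodromy of a primitive $f$ of $p\phi$ consists of affine maps. If all the
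integrals vanish, these maps commute. One of them is not a translation, so they
have a common fixed point. After subtracting it, $f=R\phi$, where $R$ is
single-valued and of moderate growth, hence rational. At $-1/\vartheta_l$ the
order of $f$ is not zero, so it exceeds the order of $f'=p\phi$ by one. Thus $R$
is a polynomial vanishing at $m$ points. At infinity we find
$\deg p=\deg R-1\ge m-1$, a contradiction.
\end{proof}

\subsection{Invariant germs}

\begin{lem}\label{key}
Let $m\ge2$. Let $\mathcal A$ be a non-empty analytic germ at the origin of the
$(z,t,\sigma)$-space, with no component in $\sigma=0$. Suppose that it is
invariant under $X$ and under all $h_\Gamma$. Then $\mathcal A$ has codimension
at most one. If $m\ge3$ or $n=2$, it is the whole space.
\end{lem}

\begin{proof}
Let $\mathcal L$ be the set of derivations of $\C[[z,t,\sigma]]$ which kill
$\sigma$ and preserve the ideal generated by the equations of the reduced germ
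$\mathcal A$. It is a Lie algebra and a module. Since $\sigma$ is not a zero
divisor modulo this ideal, $\mathcal L$ is closed under division by $\sigma$
whenever division is possible.

Let $\mathcal L_0$ be the reduction of $\mathcal L$ modulo $\sigma$. It acts on
the complete local ring of $\mathcal A\cap\{\sigma=0\}$, which has dimension
$\dim\mathcal A-1$. If $\nu$ of its fields are independent at the origin, this
ring is a power series ring in $\nu$ variables over a subring, by Zariski's
lemma \cite{Lipman}. So its dimension is at least $\nu$. We must therefore find
$n$ independent fields in general, and $n+1$ in the two special cases.

The field $X$ gives $T_0\in\mathcal L_0$. The operator $h_\Gamma^*-1$ raises the
order in $\sigma$, so the series $\log h_\Gamma^*$ converges to an element of
$\mathcal L$. Treating $\theta$ as independent of $\epsilon$, write
\[
\log h_\Gamma^*=\epsilon Z_\Gamma+\epsilon^2W_\Gamma+O(\epsilon^3).
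\]
Let $\tau(s)=\int_0^s\Pi\,ds$ along the orbit of $T_0$ through $(z,t)$. Along
the orbit of $X$ the increment of time is
$\delta(s)=\epsilon\tau(s)+O(\epsilon^2)$. The total increment of $z_i$ is
\[
e^{a_it}\oint_\Gamma e^{a_i\delta}ds
=a_ie^{a_it}\oint_\Gamma\delta\,ds
+\frac{\epsilon^2}{2}a_i^2e^{a_it}\oint_\Gamma\tau^2ds+O(\epsilon^3).
\]
It follows that
\[
Z_\Gamma=U_\Gamma\partial_t+M_\Gamma T_1,\qquad
U_\Gamma=\oint_\Gamma\Pi\,ds,\qquad
M_\Gamma=\oint_\Gamma\tau\,ds=-\oint_\Gamma s\Pi\,ds.
\]
The term $-\frac12(h_\Gamma^*-1)^2$ of the logarithm contributes
$-\frac12U_\Gamma M_\Gamma T_2$ modulo $\partial_t$ and $T_1$. Hence
\begin{equation}\label{second}
W_\Gamma\equiv\tfrac12K_\Gamma T_2\pmod{\partial_t,\,T_1},\qquad
K_\Gamma=\oint_\Gamma\tau(\tau-U_\Gamma)\,ds .
\end{equation}

\emph{The case $m\ge3$.} By Lemma~\ref{period}, the values of
$(U_\Gamma,M_\Gamma)$ at the origin span $\C^2$. So
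$\partial_t\in\mathcal L_0$. Its repeated brackets with $T_0$ give all the
$T_j$, and we have $n+1$ independent fields.

\emph{The case $m=2$.} By Lemma~\ref{period} some $U_\Gamma$ is non-zero at the
origin. So $\mathcal L_0$ contains a field $Y=\partial_t+g_1T_1$.

Put $\ell=(1+\vartheta_1s)(1+\vartheta_2s)$. The exponents $1+2C_l$ of
$\ell\Pi_0^2$ are not integers, by (\ref{adm}). So we can fix a cycle $\Gamma$
with
\[
N_\Gamma=\oint_\Gamma\ell\,\Pi_0^2\,ds\ne0 .
\]
There are constants $s_0$ and $\kappa\neq0$ with
$(s-s_0)\Pi_0=\kappa(\ell\Pi_0)'$. For any cycle, two integrations by parts give
at the origin
\[
K_\Gamma=-\oint_\Gamma(s-s_0)(2\tau-U_\Gamma)\Pi_0\,ds
=2\kappa(N_\Gamma-U_\Gamma).
\]
Let $\Gamma'$ be the conjugate of $\Gamma$ by a loop which multiplies $\Pi_0$ by
$\zeta=e^{2\pi iC_1}\ne1$. Then $Z_{\Gamma'}=\zeta Z_\Gamma$ identically in
$(z,t,\theta)$, while $N_{\Gamma'}=\zeta^2N_\Gamma$. Therefore
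\begin{equation}\label{comb}
\epsilon^{-2}\big(\log h_{\Gamma'}^*-\zeta\log h_\Gamma^*\big)\in\mathcal L .
\end{equation}
By (\ref{second}), its reduction is a multiple of $T_2$ modulo $\partial_t$ and
$T_1$, with coefficient $\kappa(\zeta^2-\zeta)N_\Gamma\ne0$ at the origin.
Subtracting a multiple of $Y$ and dividing by a unit, we get
$T_2+g_2T_1\in\mathcal L_0$. Next,
\[
[Y,\,T_j+g_jT_1]\equiv T_{j+1}+g_jT_2\pmod{T_1}.
\]
By induction $\mathcal L_0$ contains a field $T_j+g_jT_1$ for each $j\ge2$.
Together with $T_0$ and $Y$, these give $n$ independent fields.

\emph{The case $n=2$.} Here $m=2$, and we need a third field. Define $\lambda$
and $\beta$ by
\[
a_1=\lambda+\beta(1+c_1),\qquad a_2=\lambda-\beta(1+c_2).
\]
Then $\lambda>0$ and $\beta\ne0$. By (\ref{diff}), the function
$u=x_1-x_2-\beta$ satisfies $\dot u=(\lambda-x_1-x_2-Q)u+\lambda\beta$. The
function $J=\epsilon u\,w_1w_2\Pi e^{-\lambda t}$ is holomorphic in
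$(z,t,\sigma)$, and
\[
XJ=\epsilon^2\lambda\beta\,w_1w_2\Pi^2e^{-\lambda t}.
\]
So for each cycle $(\log h_\Gamma^*)J$ is $\epsilon^2$ times a series with
constant term $\lambda\beta N_\Gamma$. Hence $T_0$ and $Y$ kill $J$ modulo
$\sigma$. The field (\ref{comb}) applied to $J$ has the constant term
$\lambda\beta(\zeta^2-\zeta)N_\Gamma\ne0$. The three fields are independent.
\end{proof}

\section{Darboux polynomials and invariant varieties}

\begin{prop}\label{dims}
Let $V$ be an irreducible invariant variety over an algebraically closed
differential field, meeting the torus. Then $\dim V\in\{0,1,n\}$ and
$\dim V\neq n-1$.
\end{prop}

\begin{proof}
Pass to the analytic realization and put $d=\dim V$.

Suppose that $2\le d\le n-2$. The closure of $V_0$ meets the hyperplane at
infinity in an infinite set. Only finitely many points of this hyperplane have
all their non-zero coordinates equal. So there is an arc
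$\theta(\sigma)/\epsilon(\sigma)$, lying in $V_0$ and in the torus for
$\sigma\ne0$, with $m\ge2$. Let $\mathcal A$ be the closure of the set of
$(z,t,\sigma)$ with $\sigma\ne0$ for which the point (\ref{chart}) lies in
$V_t$. The equations of $V_t$ become holomorphic after multiplication by a power
of $\sigma$, so $\mathcal A$ is analytic. It contains the $\sigma$-axis and has
codimension $n-d\ge2$. It is invariant under $X$. It is also invariant under
each $h_\Gamma$, because $t$ stays near $0$ along $\Gamma$ and (\ref{chart})
returns to its original branch. This contradicts Lemma~\ref{key}.

Suppose that $d=n-1$. Then $V$ is given by $F=0$, where $F$ is not a monomial
and
\[
(\partial+D)F=\Big(p_0+\sum_ip_ix_i\Big)F .
\]
Let $x^\mu$ be the leading monomial of $F$ for a lexicographic order with $x_i$
first. Comparing the coefficients of $x_ix^\mu$ gives
$p_i=-\mu_i-c_i\sum_j\mu_j$. So $p_1,\dots,p_n$ are real constants.

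Take $\epsilon=\sigma$ and a constant $\theta$ with distinct non-zero entries,
so that $m=n$. Since $\dot w_i=x_iw_i$, the function
\[
H=F(x,t)\,\exp\Big(-\int_0^tp_0\,dt\Big)\prod_iw_i^{-p_i}
\]
is invariant under $X$ and under all $h_\Gamma$. For fixed $\sigma\ne0$ it is
not constant. Otherwise $F(x,0)$ would be a constant times a product of powers
of the $x_i$, and $V_0$ would not be a hypersurface meeting the torus. The
closure of the set $\{\sigma\neq0,\ H(z,t,\sigma)=H(0,0,\sigma)\}$ is thus an
invariant germ of codimension one. Since $m\ge3$ or $n=2$, this contradicts
Lemma~\ref{key}.
\end{proof}

In particular, the only irreducible Darboux polynomials are the $x_i$, even if
their coefficients are allowed to depend on time.

\section{The analysis of algebraic relations}

\subsection{Two branches at a pole}

Fix a firm $j$. Near the point at infinity of the $x_j$-axis use the coordinates
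$\epsilon=1/x_j$ and $\theta_l=x_l/x_j$. Given an initial value
$\theta/\epsilon$, put $\xi=\epsilon x$ and $t=\epsilon t'$. Then
\[
\frac{d\xi_i}{dt'}=\xi_i\Big(\epsilon a_i-\xi_i-\sum_lc_l\xi_l\Big),\qquad
\xi(0)=\theta .
\]
At the point in question the solution is $\xi_j=1/(1+(1+c_j)t')$, with the other
coordinates zero. Continuation once around the circle $|1+(1+c_j)t'|=1$
therefore defines a holomorphic germ $R_j$ of the projective space at this
point. It preserves the coordinate hyperplanes and the hyperplane at infinity.
Near a pole of type $\{j\}$, it sends the value of a solution to the value of
its next branch at the same time.

\begin{lem}\label{branch}
The germ $R_j$ is not algebraic.
\end{lem}

\begin{proof}
Choose $i\ne j$. If $R_j$ were algebraic, so would be its restriction to the
line $\epsilon=0$, $\theta_l=0$ for $l\ne i,j$. On this line use the coordinate
$u=\xi_i/(\xi_i-\xi_j)$. By (\ref{chart}), along a solution we have
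$u=u(0)w_j$, $1-u=(1-u(0))w_i$ and $dt'=\Pi\,ds$. So $t'$ is an affine function
of
\[
B(u)=\int_0^uv^{c_j}(1-v)^{c_i}\,dv .
\]
Hence the image $\tilde u$ of $u$ satisfies $B(\tilde u)=B(u)$. Here the branch
is reached along a path on which $\log u$ increases by $2\pi i/(1+c_j)+o(1)$ as
$u\to0$.

By (\ref{adm}) we have $c_i+c_j\ne1$. Define
\[
B_0(u)=\int_0^uv^{c_j-1}(1-v)^{c_i-1}dv\qquad\text{or}\qquad
B_0(u)=\overline{\int_0^uv^{-c_j}(1-v)^{-c_i}dv},
\]
according as $c_i+c_j<1$ or $c_i+c_j>1$. Every branch of $B_0$ has finite limits
at $0$, $1$ and $\infty$. Rescale $B$ and $B_0$ so that $B(1)=B_0(1)=1$. Then
they have the same monodromy. A loop around $u=0$ rotates both about $0$ by the
angle $2\pi c_j$, and a loop around $u=1$ rotates both about $1$ by the angle
$2\pi c_i$.

Suppose that $\tilde u$ is an algebraic function of $u$. Take its compact
Riemann surface and remove the points where $u$ or $\tilde u$ is $0$, $1$ or
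$\infty$. Along any loop, $B(u)$ and $B(\tilde u)$ undergo the same Euclidean
motion, since they are equal and not constant. Hence so do $B_0(u)$ and
$B_0(\tilde u)$. Thus $|B_0(\tilde u)-B_0(u)|$ is single-valued, subharmonic and
bounded, so it is constant. Letting $u\to0$ on the original branch shows that it
is zero. But there $B_0(\tilde u)/B_0(u)$ tends to
\[
\exp\frac{2\pi ic_j}{1+c_j}\qquad\text{or}\qquad
\exp\frac{-2\pi i(1-c_j)}{1+c_j},
\]
and neither number is $1$.
\end{proof}

The use of a bounded companion of $B$ comes from the Hodge theory of
hypergeometric integrals \cite{DM}. For correspondences which preserve a form on
a curve, compare \cite{HI}.

\subsection{Correspondences between markets}

\begin{prop}\label{rigid}
Let $x$ and $y$ be solutions of two admissible markets with $n$ firms each.
Suppose that $\td(x/k)=\td(y/k)=\td(x,y/k)=n$ for some differential field $k$.
Then, after relabelling the firms, the markets coincide and $x=y$.
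\end{prop}

\begin{proof}
We may take $k$ algebraically closed. Primes will denote the parameters of the
market of $y$. Let $\tilde V$ be the normalization of the $x$-torus in the field
$k(x,y)$. We first show that along every prime divisor of $\tilde V$ the
projection is unramified and all $y_i$ have order zero.

The divisor lies over a hypersurface of the torus, which is not invariant by
Proposition~\ref{dims}. Pass to the analytic realization of the locus of
$(x,y)$. At a general point of the hypersurface the trajectories cross it
transversally. As local coordinates on the $(x,t)$-space take the time $v$ since
the crossing and $n$ first integrals $\eta$. On $\tilde V$ the coordinates are
$(\sigma,\eta)$ with $v=\sigma^e$, where $e$ is the ramification index. For
fixed $\eta$, the tuple $y$ is a solution given by convergent Laurent series in
$\sigma$, whose orders do not depend on $\eta$.

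Suppose that $y$ has a pole of type $S$, and take $j\in S$. In the coordinates
$\epsilon=1/y_j$, $\theta_l=y_l/y_j$, the vector field of the second market
multiplied by $\epsilon$ is
\begin{equation}\label{inf}
\epsilon\Big(1+\sum_lc_l'\theta_l-a_j'\epsilon\Big)\partial_\epsilon
+\sum_{l\ne j}\theta_l\big(1-\theta_l+\epsilon(a_l'-a_j')\big)\partial_{\theta_l}.
\end{equation}
By Lemma~\ref{pole} and its proof, as $\sigma\to0$ we have
$\epsilon\sim(1+c_S')v$, while $\theta_l\to1$ for $l\in S$ and $\theta_l\to0$
otherwise. The limit is a hyperbolic critical point of (\ref{inf}). Its
eigenvalues are $1+c_S'$, then $1$ for each $l\notin S$, and $-1$ for each
$l\in S\setminus\{j\}$. Along (\ref{inf}) the derivative of $v$ is $\epsilon$,
so the backward real flow takes $\sigma$ to $0$. Thus all values of $y$ near our
point lie on the local unstable manifold, of complex codimension $|S|-1$. These
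values contain an open set, since $\td(y/k)=n$. Hence $S=\{j\}$.

A turn of time around $v=0$ now replaces $y$ by $R_j(y)$ and leaves $x$
unchanged. For fixed $t$, both $y$ and $R_j(y)$ are thus algebraic functions of
$x$ on an open set, and $x$ is an algebraic function of $y$. This contradicts
Lemma~\ref{branch}.

So $y$ has a finite limit at $v=0$, and it is the holomorphic solution with this
initial value. It takes the same values on all $e$ sheets, so $e=1$. No $y_i$
vanishes at $v=0$, for it would then vanish identically.

By purity of the branch locus, $\tilde V$ is an unramified cover of the torus.
It is therefore a torus, and the $y_i$ are units on it. Hence
$y_i=\kappa_i\prod_jx_j^{\mu_{ij}}$ with $\kappa_i\in k$ and $\mu_{ij}\in\Q$.
Taking logarithmic derivatives, we find
\[
(I+\one c'^T)\,y-(\mu_{ij})(I+\one c^T)\,x\in k^n .
\]
So each $y_i$ is an affine function of $x$ with constant linear part. It is also
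a non-constant monomial. After relabelling, $y_i=\kappa_ix_i$ with
$\kappa_i\in\C$. Finally, $\dot y_i/y_i=\dot x_i/x_i$ reads
\[
a_i'-\kappa_ix_i-\sum_jc_j'\kappa_jx_j=a_i-x_i-\sum_jc_jx_j .
\]
The coefficients of $x_j$, $j\ne i$, give $c_j'\kappa_j=c_j$ for all $j$. Then
$\kappa_i=1$ and $a_i'=a_i$.
\end{proof}

\subsection{Relations along one trajectory}

\begin{thm}\label{main}
Let $x$ be a solution of an admissible market. Then one of the following holds.
\begin{enumerate}
\item[(i)] $x$ is the equilibrium $E$.
\item[(ii)] $n\ge3$ and $x$ lies on an invariant complex algebraic curve. At
most countably many irreducible invariant curves meet the torus.
\item[(iii)] $x$ is generic, and $\td(x/k)\in\{0,n\}$ for every differential
field $k$.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{dims}, $\td(x/k)\in\{0,1,n\}$ for all $k$, and the value $1$
is impossible for $n=2$. This settles $n=2$. Let $n\ge3$, and assume the theorem
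for $n-1$ firms.

The invariant curves of a given degree form a constructible family. If
infinitely many irreducible ones met the torus, a one-parameter subfamily would
sweep out an invariant surface meeting the torus. This is excluded, so there are
countably many in all. It remains to prove that a generic solution never has
$\td(x/k)=1$.

We use a theorem of Freitag, Jaoui and Moosa \cite{FJM}. If a complete type over
a field of constants, in the theory of differentially closed fields, has a
non-algebraic forking extension, then it has one over a single further
realization. In our terms, if the assertion fails, there are generic solutions
$x$ and $x'$ with $0<\td(x/\C(x'))<n$. Let $k$ be the algebraic closure of
$\C(x')$, so that $\td(x/k)=1$. For a differential field $k'$ between $\C$ and
$k$ we have $\td(x'/k')=n-\td(k'/\C)$. Hence
\begin{equation}\label{gap}
\td(k'/\C)\in\{0,\,n-1,\,n\}.
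\end{equation}

Let $V$ be the Zariski closure of $x$ over $k$. It is a curve, and it is not
defined over $\C$. By Lemma~\ref{pole}, all $x_i$ have the same poles on its
smooth projective model. So each $x_i$ has a zero, at which all coordinates are
finite. This gives a point $p^{(i)}\in V(k)$ with $i$-th coordinate zero. It is
an isolated point of the invariant set $V\cap\{x_i=0\}$, so it satisfies
(\ref{sys}). By (\ref{gap}), $\td(p^{(i)}/\C)$ is $0$ or $n-1$.

Suppose that it is $0$, so that $p^{(i)}$ is a complex critical point. We use
jets at this point, as in \cite{PZ}. Let $\mathfrak m\subset\C[x]$ be its
maximal ideal. The derivation $D$ acts on $\C[x]/\mathfrak m^N$ by a constant
matrix. The image of the ideal of $V$ in $k\otimes\C[x]/\mathfrak m^N$ is a
subspace stable under $\partial+D$. For some $N$ this subspace is not defined
over $\C$, since otherwise $V$ would be, by Krull's intersection theorem. Its
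Pl\"ucker vector $\xi$ satisfies $\dot\xi=L\xi+g\xi$ with $g\in k$ and $L$ a
complex matrix. Choose a complex basis in which $L$ is lower triangular, and
scale the first non-zero coordinate of $\xi$ to $1$. Then $g\in\C$. The first
coordinate $\xi_l\notin\C$ satisfies $\dot\xi_l\in\C\xi_l+\C$. So $\C(\xi_l)$ is
a differential subfield of $k$ of transcendence degree one. This contradicts
(\ref{gap}).

Therefore $p^{(1)}$ and $p^{(2)}$ are generic solutions of the markets without
firm $1$ and without firm $2$. Both lie in $k$, so
$\td(p^{(1)}/\C(p^{(2)}))\le1<n-1$. By induction this degree is zero.
Proposition~\ref{rigid} then gives
$\{a_2,a_3,\dots,a_n\}=\{a_1,a_3,\dots,a_n\}$, which is false.
\end{proof}

\begin{cor}\label{closed}
Let $x$ be a generic solution of an admissible market. Let $k$ be obtained from
$\C$ by finitely many differential field extensions. Suppose that each of them
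has transcendence degree less than $n$, or adjoins a solution of a linear
differential equation, of any order, over the preceding field. Then
$\td(x/k)=n$. In particular, neither the price nor any output belongs to $k$.
\end{cor}

\begin{proof}
By Theorem~\ref{main}, a step of the first kind preserves $\td(x/k)=n$. For a
linear step, which we may take homogeneous, first adjoin a fundamental matrix
whose entries are algebraically independent over all the elements involved. This
preserves $\td(x/k)$. The given solution is a combination of its columns with
constant coefficients. Adjoining these constants one at a time consists of steps
of the first kind.
\end{proof}

\subsection{Relations between several trajectories}

\begin{thm}\label{indep}
Let $x^{(1)},\dots,x^{(r)}$ be generic solutions of admissible markets with
$n_1,\dots,n_r$ firms. Suppose that no two of them are equal up to relabelling
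of the firms. Then all their $n_1+\dots+n_r$ coordinates are algebraically
independent over $\C$.
\end{thm}

\begin{proof}
Take a minimal dependent subfamily. It has at least two members $x$ and $y$. Let
$k$ be generated over $\C$ by the remaining members. Each of $x$ and $y$ has
independent coordinates over $k$, but together they are dependent. By
Theorem~\ref{main}, each is algebraic over the field generated by $k$ and the
other. So the two markets have the same number of firms, and
Proposition~\ref{rigid} shows that $x=y$ up to relabelling.
\end{proof}

\section{Invariant curves}

\begin{thm}\label{curves}
(a) If a market is admissible and $c_S$ is irrational for every non-empty proper
set $S$, then no invariant curve meets the torus.

(b) For each $n\ge2$, consider the parameters with $0<c_i<1$ for which $E$ is
positive. The admissible rational parameters for which no invariant curve meets
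the torus are dense among them.

In both cases every solution other than $E$ satisfies (iii) of
Theorem~\ref{main}.
\end{thm}

\begin{proof}
For $n=2$ there are no such curves, so let $n\ge3$. Let $C$ be the smooth
projective model of an irreducible invariant curve which meets the torus.

\emph{Some pole on $C$ has a proper type.} Otherwise all $x_i-x_j$ are constant
by Lemma~\ref{pole}. The curve is then a line, on which
$\dot x_1=\dots=\dot x_n$ is a non-zero polynomial in $x_1$ of degree at most
two. It is divisible by every $x_i$. The $x_i$ are distinct, because $x_i=x_j$
implies $a_i=a_j$. So the polynomial has $n\ge3$ roots, which is impossible.

For a proper type $S$, Lemma~\ref{pole} shows that $c_S$ is rational. This
proves (a).

For (b), let $E$ be positive. Then $Q_S$ is less than the value of $Q$ at $E$
for every proper $S$, so $a_l>Q_S$ for all $l$. The eigenvalues at $E_S$ along
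its face are negative, since the Jacobian there is similar to a negative
definite matrix. The remaining eigenvalues are $a_l-Q_S>0$, $l\notin S$. Let
$-\lambda_1,\dots,-\lambda_n$ be the eigenvalues at $E$, and put
$\Lambda=\sum_j1/\lambda_j$. Assume for now that $\lambda_i/\lambda_j$ is
irrational for all $i\ne j$.

Consider the meromorphic form $dt=d\sigma/\dot\sigma$ on $C$, where $\sigma$ is
a local parameter. By Lemma~\ref{pole} it is holomorphic at the poles of $x$, so
its own poles lie over critical points. At a zero of $x_l$, the regularity of
$\dot x_l/x_l$ shows that the point lies over some $E_S$ with $l\notin S$. There
\begin{equation}\label{res}
\operatorname{Res}dt=\frac{\ord x_l}{a_l-Q_S}>0\qquad\text{for all }l\notin S.
\end{equation}

At a point over $E$ write $x=E+\xi\sigma^\nu+\cdots$ with $\xi\ne0$. The
Jacobian is invertible, so we can choose $\sigma$ with $\dot\sigma=\rho\sigma$.
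Then $\xi$ is an eigenvector, with eigenvalue $\nu\rho=-\lambda_j$. No other
integer multiple of $\rho$ is an eigenvalue. Hence the series for $x$ is
determined by $\xi$ and contains only powers of $\sigma^\nu$. So $\nu=1$, there
is at most one such point for each $j$, and its residue is $-1/\lambda_j$. By
the residue theorem, every residue (\ref{res}) is at most $\Lambda$. Therefore
$\ord x_l\le a_l\Lambda$ at each zero of $x_l$.

Suppose that all these zeros lie over points $E_S$ with $|S|=n-1$. Such a point
has exactly one positive eigenvalue, and $\rho>0$ by (\ref{res}). The same
argument shows that each $x_l$ has a single simple zero. Then all $x_l$ have a
single simple pole, whose type is the full set. We have excluded this. So for
some $S$ and two firms $l,l'\notin S$,
\begin{equation}\label{reson}
\frac{a_l-Q_S}{a_{l'}-Q_S}=\frac{\nu}{\nu'}\qquad
\text{with integers }\ 1\le\nu,\nu'\le\Lambda\max_ia_i .
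\end{equation}

Parametrize the markets by $c$ and $E=(x_1^*,\dots,x_n^*)$, so that
$a_i=x_i^*+\sum_jc_jx_j^*$. The bound in (\ref{reson}) is locally bounded. Hence
there is an open dense set of admissible parameters on which (\ref{reson}) never
holds. The $\lambda_j$ are the roots of
\[
\prod_i(\lambda-x_i^*)-\sum_jc_jx_j^*\prod_{i\ne j}(\lambda-x_i^*).
\]
For fixed distinct positive rationals $x_i^*$, this formula is an affine
bijection over $\Q$ from the vectors $c$ to the monic polynomials of degree $n$.
Irreducible polynomials are dense among these, by Eisenstein's criterion. Two
distinct positive roots of an irreducible polynomial have the same norm, so
their ratio is irrational. This proves (b).
\end{proof}

\section{Extension to different speeds of adjustment}

We now return to the general model (\ref{gen}). The following specialization
argument is in the spirit of \cite{CP}.

\begin{thm}\label{speeds}
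Fix admissible $a_i,c_i$ for which $E$ is positive and no invariant curve of
(\ref{sys}) meets the torus. For all positive speeds $\alpha$ outside a
countable union of proper algebraic subsets, every non-stationary positive
trajectory of (\ref{gen}) satisfies (iii) of Theorem~\ref{main}. For these
speeds the only irreducible Darboux polynomials are the $x_i$.
\end{thm}

\begin{proof}
The point $E$ does not depend on $\alpha$. For $0<d<n$ and $N\ge1$, consider the
set of $\alpha\in\C^n$ for which $E$ lies on an invariant complex variety of
pure dimension $d$ and degree at most $N$. This set is constructible. It is also
closed, because projective cycles of bounded degree form a compact family and a
limit of invariant sets is invariant. So it is algebraic. It does not contain
$\alpha=\one$, by Proposition~\ref{dims} and our assumption. We remove all these
sets.

We also remove the speeds for which the eigenvalues at $E$ satisfy a non-trivial
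integer linear relation. Each relation defines an algebraic subset. This subset
is proper, since for $\alpha_1\gg\dots\gg\alpha_n$ the eigenvalues have the
orders of magnitude of the $\alpha_i$.

Goh's function $\sum_i(c_i/\alpha_i)(x_i-x_i^*\log x_i)$ has the derivative
\[
-\sum_ic_i(x_i-x_i^*)^2-(Q-Q(E))^2 .
\]
So every positive trajectory tends to $E$. Its Zariski closure is invariant and
contains $E$. Hence a non-stationary positive trajectory is generic.

Jaoui \cite[Theorem D]{Jaoui} proved the following. Suppose that an algebraic
vector field in dimension $n\ge2$ has a zero set of codimension at least two.
Suppose also that it has a non-resonant zero which lies on no proper invariant
subvariety of positive dimension. Then its generic type is minimal, that is,
$\td(x/k)\in\{0,n\}$ for generic $x$. Applied to $E$, this gives (iii).

Finally, a Darboux polynomial $F$ cannot vanish at $E$, so its cofactor does.
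The cofactor is therefore a linear combination $\sum_i\gamma_i\dot x_i/x_i$. The
first integral $F\prod_ix_i^{-\gamma_i}$ is continuous at the attractor $E$,
hence constant. So $F$ is a monomial.
\end{proof}

\section{Conclusions}

We have described the algebraic relations in the oligopoly with a common speed
of adjustment, under the conditions (\ref{adm}) and for non-zero outputs.

\begin{itemize}
\item Apart from the equilibrium and at most countably many curves, no proper
invariant variety meets the torus. The reduction of dimension found in
\cite{KSS} for almost identical firms has no counterpart here.
\item Outside these exceptions the price satisfies no algebraic differential
equation of order less than $n$ with constant coefficients. It cannot be
expressed by quadratures, elliptic functions or solutions of linear equations.
\item Distinct non-exceptional trajectories are algebraically independent, even
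when they come from different admissible markets.
\item Theorem~\ref{curves} gives strongly minimal systems in every dimension,
including systems with rational coefficients. For the costs in
Theorem~\ref{speeds}, the conjecture of \cite{KSS} holds for almost all speeds.
\end{itemize}

Some questions remain open. We know no admissible market with an exceptional
curve, but we have not excluded such curves for all parameters when $n\ge3$. We
have not treated the hypersurfaces removed in (\ref{adm}), nor linear costs, for
which the periods of Lemma~\ref{period} vanish. For unequal speeds our
exceptional set is not explicit.

\end{document}
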